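\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Construction}[Theorem]{Construction}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}\,}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bD{\mathbf{D}}
\def\hg{\hat{\gamma}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The minimum number of measurements for $s$-goodness]{The Minimum Number of Measurements for $s$-Goodness in Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-rank matrix recovery (LMR) asks for a matrix of least rank in an affine space, and its standard convex relaxation minimizes the nuclear norm. Kong, Tun\c{c}el and Xiu showed that a linear transformation is $s$-good, meaning that the relaxation recovers all matrices of rank at most $s$, exactly when its $G$-number $\hg_s$ is below $1/2$. We make this criterion quantitative. Let $m\le n$, $s\to\infty$ and $sn\le p=o(mn)$. We prove that \emph{every} linear transformation from $\R^{m\times n}$ to $\R^p$ has $\hg_s\ge(1-o(1))\sqrt{sn/p}$, and we give a randomized algorithm that finds a matrix certifying this. For $m=o(n)$, Gaussian transformations attain the bound. Hence, for $1\ll s\ll m\ll n$, the minimum number of measurements of an $s$-good transformation is $(4+o(1))sn$, twice what rank minimization needs. A stronger bound for other aspect ratios shows that the relaxation loses a constant factor for all shapes, including square matrices. In contrast, for rank one and very wide matrices we construct transformations that lose nothing asymptotically.
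\end{abstract}

\maketitle

\section{Introduction}

Given a linear transformation $\A:\R^{m\times n}\to\R^p$ and a vector $b$ of $p$ measurements, \emph{low-rank matrix recovery (LMR)} is the problem
\begin{equation}\label{LMR}
\min\ \mathrm{rank}(X)\quad\text{s.t.}\quad \A X=b.
\end{equation}
Since (\ref{LMR}) is intractable in general, one usually follows Fazel, Hindi and Boyd \cite{FHB} and solves the \emph{nuclear norm minimization (NNM)} problem
\begin{equation}\label{NNM}
\min\ \|X\|_*\quad\text{s.t.}\quad \A X=b,
\end{equation}
in which $\|X\|_*$ is the sum of the singular values of $X$. The transformation $\A$ is called \emph{$s$-good} if NNM returns every matrix of rank at most $s$ from its measurements. We assume throughout that $m\le n$.

Conditions for $s$-goodness have been studied extensively. Recht, Fazel and Parrilo \cite{RFP} gave a sufficient condition based on the \emph{restricted isometry property (RIP)}, and Cai and Zhang \cite{CZ} found the sharp RIP bound $\delta_{2s}<1/\sqrt2$. Null space conditions were given by Recht, Xu and Hassibi \cite{RXH}, and further developed in \cite{JKN,OH,OMFH}. Extending the work of Juditsky and Nemirovski \cite{JN} on sparse vectors, Kong, Tun\c{c}el and Xiu \cite{KTX} introduced the \emph{$G$-number} $\hg_s(\A)$. Their main theorem says that $\A$ is $s$-good if and only if $\hg_s(\A)<1/2$. They also showed that this number governs the error for matrices that are only nearly of low rank.

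This criterion does not say for which $m,n,p,s$ it can be met, or how small $\hg_s(\A)$ can be. For $s\ll m$, about $4s(\sqrt m+\sqrt n)^2$ Gaussian measurements are sufficient \cite{KKRT,OH}. On the other hand, about $2s(m+n)$ measurements are sufficient for (\ref{LMR}) \cite{ENP,Xu}, and the known necessary conditions for (\ref{NNM}) do not exceed this number. It is therefore natural to ask whether a carefully designed transformation can beat the Gaussian one, and perhaps make NNM as economical as rank minimization.

We show that for large rank NNM always needs a constant factor more measurements than rank minimization, and that for wide matrices no design beats the Gaussian one. Our main result, Theorem \ref{main}, states that if $s\to\infty$ and $sn\le p=o(mn)$, then every $\A$ satisfies
\begin{equation}\label{intro}
\hg_s(\A)\ \ge\ \frac{(1-o(1))\sqrt{sn}}{\sqrt{sn}+\kappa(m/n)\,(\sqrt p-\sqrt{sn})}\ \ge\ (1-o(1))\sqrt{\frac{sn}{p}},
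\end{equation}
where $\kappa$ is an explicit function with values in $[8/(3\pi),1]$. When $m=o(n)$, this bound is asymptotically attained, and the criterion $\hg_s(\A)<1/2$ becomes satisfiable at $p=(4+o(1))sn$. For square matrices we obtain the necessary condition $p\ge 4.74\,sn$, which exceeds the number $4sn$ needed by (\ref{LMR}). We do not determine the exact constant in the square case.

In Section 2, we recall the $G$-number and the known estimates. In Section 3, we prove that a Gram matrix of independent blocks always has many eigenvalues near or below the lower Marchenko--Pastur edge. Section 4 bounds the nuclear norm of a Gaussian matrix with dependent entries. In Section 5, we combine these results to construct a matrix in the null space of $\A$ that certifies (\ref{intro}). In Section 6, we derive the results on the number of measurements, show that rank one behaves differently, and compare with earlier bounds.

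Let $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ be the singular values of $X\in\R^{m\times n}$. We write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\|X\|_{s,*}:=\sigma_1(X)+\dots+\sigma_s(X)$. Vectors carry the Euclidean norm. An \emph{$s$-rank matrix} is a matrix of rank at most $s$, and $X^s$ is the sum of the first $s$ terms of a singular value decomposition (SVD) of $X$. The adjoint of $\A$ is $\A^*$, the conjugate transpose of $X$ is $X^H$, and $\preceq$ is the positive semidefinite order. Constants in $O(\cdot)$ are absolute.

\section{Preliminaries}

This section collects known or routine facts.

\subsection{Definitions}

\begin{Definition}
Let $\A:\R^{m\times n}\to\R^p$ be a linear transformation and $s\in\{1,\dots,m\}$.

(i) $\A$ is \emph{$s$-good} if each $s$-rank matrix $W$ is the only optimal solution of (\ref{NNM}) with $b=\A W$.

(ii) The \emph{$G$-number} $\hg_s(\A)$ is the least $\gamma$ such that each matrix with $s$ singular values equal to $1$, and the others equal to $0$, is within spectral distance $\gamma$ of the range of $\A^*$.
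\end{Definition}

Our starting point is the following theorem of \cite{KTX}. Its null space form also appears in \cite{OH}.

\begin{Theorem}[Kong, Tun\c{c}el and Xiu]\label{ktx}
We have
\[
\hg_s(\A)=\max\{\|X\|_{s,*}:\ \A X=0,\ \|X\|_*\le1\},
\]
and $\A$ is $s$-good if and only if $\hg_s(\A)<1/2$.
\end{Theorem}

We are interested in the best transformation of a given size.

\begin{Definition}
Let $\hg_s(m,n,p)$ be the infimum of $\hg_s(\A)$ over all linear $\A:\R^{m\times n}\to\R^p$. Let $p_*(m,n,s)$ be the least $p$ for which some such $\A$ is $s$-good. Let $p_0(m,n,s)$ be the least $p$ for which some such $\A$ is injective on the $s$-rank matrices, that is, for which (\ref{LMR}) recovers all of them.
\end{Definition}

The $G$-number also limits other convex relaxations, and it determines the stability of NNM. Let $c_s(\A)\in[0,+\infty]$ be the least constant such that
\[
\A X=\A W,\quad \|X\|_*\le\|W\|_*\quad\Longrightarrow\quad\|X-W\|_*\le c_s(\A)\|W-W^s\|_*.
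\]
The upper bound in part (ii) below is proved in \cite{KTX} under a block assumption on $X$. The argument without that assumption is the one in \cite{OMFH}.

\begin{Proposition}\label{basic}
Suppose that $\Null(\A)\neq\{0\}$, and let $\hg:=\hg_s(\A)$.

(i) If $\hg\ge1/2$, then for every unitarily invariant norm, some $s$-rank matrix $W$ fails to be the unique minimizer of that norm on $\{X:\A X=\A W\}$.

(ii) If $\hg<1/2$, then $c_s(\A)=2/(1-2\hg)$. Otherwise $c_s(\A)=+\infty$.
\end{Proposition}
\noindent\textbf{Proof.} Choose $N\in\Null(\A)$ with $\|N\|_*=1$ and $\|N\|_{s,*}=\hg$. Let $\hg\ge1/2$. Then $\|N^s-N\|_{k,*}\le\|N^s\|_{k,*}$ for all $k$. By Ky Fan's dominance theorem \cite{Bh}, $N^s-N$ is no larger than $N^s$ in any unitarily invariant norm. These two matrices have the same measurements, which proves (i) and $c_s(\A)=+\infty$.

Let $\hg<1/2$, and let $X,W$ be as in the definition of $c_s(\A)$. Put $Z:=W-X$. Mirsky's inequality \cite{Bh} gives
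\[
\|W\|_*\ge\|W-Z\|_*\ge\sum_i|\sigma_i(W)-\sigma_i(Z)|\ge\|W\|_*-2\|W-W^s\|_*+(1-2\hg)\|Z\|_*,
\]
so $c_s(\A)\le2/(1-2\hg)$. Equality is attained by $W:=N^s+\frac{1-2\hg}{2(1-\hg)}(N-N^s)$ and $X:=W-N$, both of nuclear norm $1/2$. \qed

\subsection{Generic and Gaussian transformations}

\begin{Lemma}\label{count}
Let $\phi:\R^k\to\R^{m\times n}$ be a polynomial map and $q>k$. Then some linear $\B:\R^{m\times n}\to\R^q$ vanishes at no nonzero matrix in the image of $\phi$.
\end{Lemma}
\noindent\textbf{Proof.} The pairs $(x,\B)$ with $\phi(x)\ne0$ and $\B\phi(x)=0$ form a smooth manifold of dimension $k+q(mn-1)<qmn$, if there are any. Its projection to the space of all $\B$ has measure zero. \qed

\medskip
Let $2s\le m$. Injectivity on the $s$-rank matrices means that $\Null(\A)$ contains no nonzero $2s$-rank matrix. The $2s$-rank matrices are the products of an $m\times2s$ and a $2s\times n$ matrix, and they include all matrices supported on the first $2s$ rows. Hence
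\begin{equation}\label{inj}
2sn\le p_0(m,n,s)\le2s(m+n)+1,\qquad p_0(m,n,s)\le p_*(m,n,s).
\end{equation}

The next estimate is a standard use of Gordon's theorem; compare \cite{KKRT,OH}.

\begin{Proposition}\label{gauss}
Let $\A$ have independent standard Gaussian coefficients, and let $0<t<\sqrt{p-1}$. With probability at least $1-e^{-t^2/2}$,
\[
\hg_s(\A)\le\frac{\sqrt s\,(\sqrt m+\sqrt n)}{\sqrt{p-1}-t}.
\]
\end{Proposition}
\noindent\textbf{Proof.} Let $\Gamma$ be a standard Gaussian $m\times n$ matrix. Gordon's theorem \cite{Go} says that $\Null(\A)$ misses a closed subset $\Omega$ of the Frobenius unit sphere with probability at least $1-e^{-t^2/2}$, provided that $\E\max_{X\in\Omega}\langle\Gamma,X\rangle\le\sqrt{p-1}-t$. Since $\E\|\Gamma\|\le\sqrt m+\sqrt n$, it applies to
\[
\Omega:=\{X:\|X\|_F=1,\ \|X\|_*\le a\},\qquad a:=\frac{\sqrt{p-1}-t}{\sqrt m+\sqrt n}.
\]
On that event, $\|X\|_{s,*}\le\sqrt s\|X\|_F\le\sqrt s\|X\|_*/a$ for all $X\in\Null(\A)$. \qed

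\section{Small eigenvalues of block Gram matrices}

Let $c:=sn/p\le1$. For a large $p\times sn$ matrix with independent Gaussian entries of variance $1/p$, the spectrum of the Gram matrix starts near $(1-\sqrt c)^2$. In this section we show that no distribution of independent, identically distributed blocks with the same or smaller second moment can push the spectrum higher. No higher moments are assumed, because in our application the blocks come from an arbitrary transformation $\A$.

\subsection{Rescaling a random block}
We first make the block bounded and isotropic at the same time. The equation solved in the proof is a block version of the one defining Maronna's $M$-estimator of scatter \cite{Ma}.

\begin{Lemma}\label{scale}
Let $A$ be a random $p\times n$ matrix with $\E AA^T\preceq\frac npI$, and let $\theta\in(0,1)$. There are a fixed orthogonal projector $\Pi$, a fixed matrix $Q$ with $\|Q\|\le1$, and measurable functions $D\in\R^{n\times n}$ and $B\in\R^{p\times n}$ of $A$ such that, almost surely,

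(i) $0\preceq D\preceq I$ and $\E\Tr(I-D)\le\theta n$;

(ii) $\Pi B=B$, $\E BB^T=\frac np\Pi$ and $\|B\|^2\le1/\theta$;

(iii) $AD^{1/2}=QB$.
\end{Lemma}
\noindent\textbf{Proof.} Set $\Sigma_0:=2I_p$ and, for $k\ge0$,
\[
D_k:=(I+\theta A^T\Sigma_k^{-1}A)^{-1},\qquad\Sigma_{k+1}:=\frac pn\,\E[AD_kA^T]+2^{-k}I.
\]
Each $\Sigma_k$ is positive definite, $\Sigma_1\preceq\Sigma_0$, and $D_k$ depends monotonically on $\Sigma_k$. By induction both sequences are nonincreasing. Let $D$ and $\Sigma$ be their limits. By dominated convergence, $\Sigma=\frac pn\E[ADA^T]\preceq I$.

Since $I-D_k=\theta A^T\Sigma_k^{-1}AD_k$, we have
\[
\E\Tr(I-D_k)\le\theta\,\frac np\Tr(\Sigma_k^{-1}\Sigma_{k+1})\le\theta n,
\]
which gives (i). With $T:=\sqrt\theta\,\Sigma_k^{-1/2}A$, the inequality $T(I+T^TT)^{-1}T^T\preceq I$ reads $\theta AD_kA^T\preceq\Sigma_k$. In the limit, $\theta ADA^T\preceq\Sigma$. In particular, the range of $AD^{1/2}$ lies in the range of $\Sigma$. Let $\Pi$ be the projector onto the latter, $Q:=\Sigma^{1/2}$ and $B:=Q^{\dagger}AD^{1/2}$, where $Q^\dagger$ is the pseudoinverse. Then (ii) and (iii) hold. \qed

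\subsection{The lower edge of the spectrum}

\begin{Theorem}\label{edge}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<\delta\le1/2$, $s\ge1/(c_0\delta^4)$ and $c:=sn/p\le1$. Let $A_1,\dots,A_s$ be independent, identically distributed $p\times n$ matrices with $\E A_jA_j^T\preceq\frac npI$, and let $\bA:=[A_1\ \cdots\ A_s]$. Then the expected number of eigenvalues of $\bA^T\bA$ that are smaller than $(1-\sqrt c)^2+2\delta$ is at least $c_0\delta^{15}sn$.
\end{Theorem}
\noindent\textbf{Proof.} Denote this expected number by $\eta sn$, and put
\[
\lambda:=(1-\sqrt c)^2+\delta,\qquad\lambda_0:=\lambda+\delta\le2.
\]
The parameters $\theta\in(0,1)$ and $\xi\in(0,\delta]$ will be chosen at the end. We estimate the mean trace of a Schur complement from both sides. The upper estimate is the usual leave-one-out computation for the Marchenko--Pastur law \cite{BS}. The lower estimate replaces the concentration step of that computation, which is unavailable here, by the completion of a square.

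\emph{Step 1: setting.} Let $B_j,D_j$ be obtained from $A_j$ by Lemma \ref{scale}. Put $\bB:=[B_1\ \cdots\ B_s]$ and $\bD:=\Diag(D_1,\dots,D_s)$. By part (iii) of that lemma,
\[
J:=\bB^T\bB-\lambda_0\bD\ \succeq\ \bD^{1/2}(\bA^T\bA-\lambda_0I)\bD^{1/2}.
\]
So the number $\nu$ of negative eigenvalues of $J$ satisfies $\E\nu\le\eta sn$. Write $J=J_+-J_-$ for the decomposition into positive and negative parts. Since $J\succeq-2I$, we have $\Tr J_-\le2\nu$. Let
\[
\zeta:=\delta+\ii\xi,\qquad G:=(J+\zeta I)^{-1},\qquad G_+:=(J_++\delta I)^{-1}.
\]
Then $\|G\|\le1/\xi$ and $0\prec G_+\preceq I/\delta$. Comparing eigenvalues, we obtain
\begin{equation}\label{GG}
\|G-G_+\|_*\le sn\,\xi/\delta^2+2\nu/\xi.
\end{equation}

A superscript $(j)$ marks a matrix formed in the same way from all blocks except the $j$th. Define
\[
M_j:=\bB^{(j)}G^{(j)}\bB^{(j)T},\qquad S_j:=\zeta I-\lambda_0D_j+B_j^T(I-M_j)B_j.
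\]
Let $E_j$ be the $sn\times n$ matrix whose $j$th block is $I$ and whose other blocks vanish. Let $X_j$ be the $sn\times n$ matrix whose $j$th block is $I$ and whose other blocks form $-G^{(j)}\bB^{(j)T}B_j$. Block multiplication gives $(J+\zeta I)X_j=E_jS_j$, and therefore
\begin{equation}\label{schur}
X_j=GE_jS_j,\qquad X_j^H(J+\zeta I)X_j=S_j.
\end{equation}

To bound $M_j$, take $y\in\mathbb C^p$ and put $x:=G^{(j)}\bB^{(j)T}y$ and $w:=\bB^{(j)}x=M_jy$. Then
\[
\|w\|^2-\lambda_0x^H\bD^{(j)}x+\zeta\|x\|^2=w^Hy.
\]
The imaginary part yields $\xi\|x\|^2\le\|w\|\|y\|$, and the real part yields $\|w\|^2\le\|w\|\|y\|+2\|x\|^2$. Thus $\|M_j\|\le1+2/\xi$ and $\|S_j\|=O(\theta^{-1}\xi^{-1})$. By (\ref{schur}),
\begin{equation}\label{XX}
\Big\|\sum_jX_jX_j^H\Big\|=\big\|G\,\Diag(S_1S_1^H,\dots,S_sS_s^H)\,G^H\big\|=O(\theta^{-2}\xi^{-4}).
\end{equation}
The quantity to be estimated is $\bar S+c\lambda h$, where
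\[
\bar S:=\frac1{sn}\sum_j\E\re\Tr S_j,\qquad h:=\frac1{sn}\E\Tr(G_+\bD).
\]

\emph{Step 2: the lower estimate.} Put $T_j:=\sqrt{c\lambda}\,D_j^{1/2}$. Using $E_j^TX_j=I$ and (\ref{schur}), we have
\begin{align*}
0&\le\Tr\big[(X_j-G_+E_jT_j)^H(J_++\delta I)(X_j-G_+E_jT_j)\big]\\
&=\re\Tr S_j+\Tr(X_j^HJ_-X_j)-2\Tr T_j+c\lambda\Tr(E_j^TG_+E_jD_j).
\end{align*}
We sum over $j$, take expectations and divide by $sn$. Since $D_j^{1/2}\succeq D_j$, Lemma \ref{scale}(i) and (\ref{XX}) give
\begin{equation}\label{low}
\bar S+c\lambda h\ge2(1-\theta)\sqrt{c\lambda}-O(\eta\,\theta^{-2}\xi^{-4}).
\end{equation}

\emph{Step 3: the upper estimate.} Let $\Lambda:=\lambda_0\bD-\zeta I$, so that $\|\Lambda\|\le3$ and $\bB^T\bB=G^{-1}+\Lambda$. The same identity for $s-1$ blocks gives
\[
\Tr M_j=(s-1)n+\Tr(G^{(j)}\Lambda^{(j)}).
\]
If $G^{(j)}$ is padded with zeros, then $G-G^{(j)}$ has rank at most $n$ by the block inversion formula, and it has norm at most $2/\xi$. Together with (\ref{GG}), this shows that
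\[
\Tr M_j=sn+\Tr(G_+\Lambda)+O\big(sn\,\xi/\delta^2+(n+\nu)/\xi\big).
\]
Since $\re\Lambda=\lambda\bD-\delta(I-\bD)$ and $G_+\preceq I/\delta$, we have
\[
\re\Tr(G_+\Lambda)\ge\lambda\Tr(G_+\bD)-\Tr(I-\bD).
\]
The matrix $B_j$ is independent of $M_j$, and $\Pi M_j=M_j$. Hence, by Lemma \ref{scale},
\begin{align*}
\frac1n\E\re\Tr\big[B_j^T(I-M_j)B_j\big]&=\frac1p\big(\Tr\Pi-\E\re\Tr M_j\big)\\
&\le1-c-c\lambda h+\theta+O\Big(\frac\xi{\delta^2}+\frac1{s\xi}+\frac\eta\xi\Big).
\end{align*}
Also $\frac1n\E\Tr(\delta I-\lambda_0D_j)\le-\lambda+2\theta$. Adding these two inequalities, we obtain
\begin{equation}\label{up}
\bar S+c\lambda h\le1-c-\lambda+3\theta+O\Big(\frac\xi{\delta^2}+\frac1{s\xi}+\frac\eta\xi\Big).
\end{equation}

\emph{Step 4: comparison.} The definition of $\lambda$ implies $(\sqrt c+\sqrt\lambda)^2\ge1+\delta$ and $2\sqrt{c\lambda}\le3$. So (\ref{low}) and (\ref{up}) yield, for an absolute constant $C_0\ge1$,
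\[
\delta\le6\theta+C_0\Big(\frac\xi{\delta^2}+\frac1{s\xi}+\frac\eta{\theta^2\xi^4}\Big).
\]
Choose $\theta:=\delta/24$ and $\xi:=\delta^3/(4C_0)$. If $s\ge16C_0^2/\delta^4$, then each of the first three terms on the right is at most $\delta/4$. It follows that $\eta\ge\delta\theta^2\xi^4/(4C_0)$, and the theorem holds with $c_0:=24^{-2}(4C_0)^{-5}$. \qed

\section{The nuclear norm of a Gaussian matrix}

For wide matrices, the inequality $\|Y\|_*\le\sqrt m\|Y\|_F$ would be enough for our purposes. For other shapes, we can gain a constant factor when $Y$ is Gaussian. For $\alpha\in[0,1]$, define
\[
\varphi_\alpha(x):=\sqrt{\frac{(1-x)(1-\alpha x)}x},\qquad\kappa(\alpha):=\frac2\pi\int_0^1\varphi_\alpha(x)\,dx.
\]
The function $\kappa$ is continuous and decreasing. Direct integration and the inequality $\sqrt{1-\alpha x}\le1-\alpha x/2$ give
\begin{equation}\label{kappa}
\kappa(0)=1,\qquad\kappa(1)=\frac8{3\pi}>\frac56,\qquad\kappa(\alpha)\le1-\frac\alpha8.
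\end{equation}

We use two published results. Let $T=\sum_kg_kT_k$, where the $T_k$ are real symmetric matrices and the $g_k$ are independent standard Gaussian variables. Let $T_{\rm free}:=\sum_kT_k\otimes\mathfrak s_k$, where $(\mathfrak s_k)$ is a free semicircular family with trace $\tau$. For $t>0$, put $\mathcal G(t):=(\mathrm{id}\otimes\tau)[(\ii t-T_{\rm free})^{-1}]$. This matrix satisfies the Dyson equation (see Haagerup and Thorbj{\o}rnsen \cite{HT})
\begin{equation}\label{dyson}
\mathcal G(t)^{-1}+\sum_kT_k\,\mathcal G(t)\,T_k=\ii tI.
\end{equation}
Moreover, Bandeira, Boedihardjo and van Handel \cite[Theorem 2.8]{BBH} proved that
\begin{equation}\label{bbh}
\big\|\E(\ii tI-T)^{-1}-\mathcal G(t)\big\|\le t^{-5}\,\|\E T^2\|\,\|\mathrm{Cov}(T)\|,
\end{equation}
where $\mathrm{Cov}(T)$ is the covariance matrix of the entries of $T$. The use of Jensen's inequality in the next proof is modelled on Hoory's bound for irregular graphs \cite{Ho}.

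\begin{Proposition}\label{nuc}
Let $Y=\sum_kg_kY_k$ with $Y_k\in\R^{m\times n}$. Suppose that $\E\|Y\|_F^2=m\rho^2$ with $\rho\ge0$, and that $\|\sum_kx_kY_k\|_F\le L\|x\|$ for all $x$. Then for every $\delta\in(0,1]$,
\[
\E\|Y\|_*\le m\Big[\big(\kappa(m/n)+\sqrt{2\delta}\big)\rho+(2/\delta)^{1/4}\sqrt{L\rho}\,\Big].
\]
\end{Proposition}
\noindent\textbf{Proof.} We may assume $\rho>0$. Put $\alpha:=m/n$. Each of $\E YY^T$ and $\E Y^TY$ has at most $\delta m$ eigenvalues above $\rho^2/\delta$. Let $\Pi_1$ and $\Pi_2$ be the projectors onto the spans of their remaining eigenvectors, and let $\tilde Y:=\Pi_1Y\Pi_2$. The matrix $Y-\tilde Y$ has rank at most $2\delta m$ and Frobenius norm at most $\|Y\|_F$. Hence
\begin{equation}\label{trunc}
\E\|Y-\tilde Y\|_*\le\sqrt{2\delta}\,m\rho.
\end{equation}

Let $T:=\left(\begin{smallmatrix}0&\tilde Y\\ \tilde Y^T&0\end{smallmatrix}\right)$. Then $\|\E T^2\|\,\|\mathrm{Cov}(T)\|\le w^4$, where $w:=(2L^2\rho^2/\delta)^{1/4}$. In the identity
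\[
\ii t(\ii t-T)^{-1}=t^2(t^2+T^2)^{-1}-\ii tT(t^2+T^2)^{-1},
\]
the first term is block diagonal, and the second term is odd in $T$ and so has mean zero. The same holds for $T_{\rm free}$. Thus $\ii t\,\mathcal G(t)=\Diag(G_1,G_2)$, with Hermitian blocks of orders $m$ and $n$ that satisfy $0\prec G_1,G_2\preceq I$. Equation (\ref{dyson}) becomes
\[
G_1^{-1}=I+t^{-2}\E[\tilde YG_2\tilde Y^T],\qquad G_2^{-1}=I+t^{-2}\E[\tilde Y^TG_1\tilde Y].
\]
Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $G_1$ and $G_2$, with eigenvalues $a_i$ and $b_j$. Put $q_{ij}:=t^{-2}a_ib_j\,\E|u_i^H\tilde Yv_j|^2$. The diagonal entries of the two equations say that
\[
\sum_jq_{ij}=1-a_i,\qquad\sum_iq_{ij}=1-b_j.
\]
Let $x=x(t):=1-\frac1m\Tr G_1$. Then $\sum_{i,j}q_{ij}=mx$, the mean of the $a_i$ is $1-x$, and the mean of the $b_j$ is $1-\alpha x$.

Suppose $x>0$. We apply Jensen's inequality, first to the exponential function and then to the convex function $\psi(z):=-(1-z)\log z$:
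\[
\frac{m\rho^2}{t^2}\ge\sum_{i,j}\frac{q_{ij}}{a_ib_j}\ge mx\exp\Big(\frac{\sum_i\psi(a_i)+\sum_j\psi(b_j)}{mx}\Big)\ge\frac{mx}{(1-x)(1-\alpha x)}.
\]
This means that $t\le\rho\,\varphi_\alpha(x(t))$. Since $\varphi_\alpha$ is decreasing, for $0<z<1$ the set $\{t>0:x(t)>z\}$ has measure at most $\rho\,\varphi_\alpha(z)$. Integration over $z$ gives $\frac2\pi\int_0^\infty x(t)\,dt\le\kappa(\alpha)\rho$.

Finally, $\E\|\tilde Y\|_*=\frac{2m}\pi\int_0^\infty\bar x(t)\,dt$, where
\[
\bar x(t):=\frac1m\,\E\sum_{i=1}^m\frac{\sigma_i(\tilde Y)^2}{\sigma_i(\tilde Y)^2+t^2}.
\]
By (\ref{bbh}), $|\bar x(t)-x(t)|\le\min\{1,w^4/t^4\}$, and the right-hand side has integral $4w/3$. Therefore $\E\|\tilde Y\|_*\le m(\kappa(\alpha)\rho+w)$. Adding (\ref{trunc}) completes the proof. \qed

\section{Computing a lower bound on the $G$-number}

By Theorem \ref{ktx}, each nonzero $X\in\Null(\A)$ certifies that $\hg_s(\A)\ge\|X\|_{s,*}/\|X\|_*$. A local search for such a matrix is proposed in \cite[Section 5.1]{KTX}, with no guarantee on the value that it reaches. We give a randomized construction whose value is guaranteed for every $\A$.

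Throughout this section, $\eps\in(0,1)$, $c:=sn/p$ and $\kappa:=\kappa(m/n)$. We set
\[
\delta:=(\eps/25)^2,\qquad C:=6c_0^{-2}\delta^{-34},\qquad\omega:=\sqrt{(1-\sqrt c)^2+2\delta}+\delta,
\]
and we assume that
\begin{equation}\label{range}
s\ge C,\qquad sn\le p\le mn/C.
\end{equation}
In particular, $s/m\le1/C$ and
\begin{equation}\label{omega}
\omega\le1-\sqrt c+3\sqrt\delta\le2.
\end{equation}

\subsection{A matrix in the null space}
We enlarge the range of $\A^*$ to a subspace of dimension $p$ and take an orthonormal basis of it as the new measurements. This can only shrink the null space, so we may assume that $\A\A^*=I_p$. For $u\in\R^m$, define the $p\times n$ matrix $A(u)$ by
\[
A(u)v:=\sqrt{mn/p}\;\A(uv^T).
\]
For every orthonormal basis $e_1,\dots,e_m$ of $\R^m$,
\begin{equation}\label{tight}
\sum_iA(e_i)A(e_i)^T=\frac{mn}pI_p.
\end{equation}
So the quadratic form $u\mapsto\|A(u)\|_F^2/n$ has trace $m$. Let $F$ be the span of its eigenvectors with eigenvalues at most $1/\delta$, and let $\Pi_F$ be the projector onto $F$. Then $\dim F\ge(1-\delta)m$. Let $f:\R\to[0,1]$ be the even function that equals $1$ on $[0,\omega-\delta]$, vanishes on $[\omega,\infty)$, and is affine in between.

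\begin{Construction}\label{con}
(i) Draw a standard Gaussian matrix $\Gamma\in\R^{m\times s}$, and let $U=[u_1\ \cdots\ u_s]:=m^{-1/2}\Pi_F\Gamma$.

(ii) Let $\bA:=[A(u_1)\ \cdots\ A(u_s)]$, $K:=\bA^T\bA$, $R:=f(K^{1/2})$ and $\mu:=\frac1{sn}\E\Tr R$.

(iii) Draw an independent standard Gaussian vector $g\in\R^{sn}$. Cut $v:=(\mu n)^{-1/2}R^{1/2}g$ into consecutive blocks $v_1,\dots,v_s\in\R^n$, and let $V:=[v_1\ \cdots\ v_s]$.

(iv) Let $Z:=UV^T$, $Y:=\A^*\A Z$ and $X:=Z-Y$.
\end{Construction}

By (\ref{tight}), $\E A(u_j)A(u_j)^T\preceq\frac npI$. Hence Theorem \ref{edge} applies and gives
\begin{equation}\label{mu}
c_0\delta^{15}\le\mu\le1.
\end{equation}
Clearly $\A X=0$. The number $\mu$ only fixes the scale of $X$, so an implementation need not know it. The construction then requires only Gaussian sampling, an orthonormalization, two symmetric eigenvalue decompositions and matrix products.

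We first show that $Z$ has nuclear norm almost $s$. A single small eigenvalue of $K$ would not be enough for this, since its eigenvector could correspond to a matrix of rank far below $s$. This is why Theorem \ref{edge} has to supply a positive fraction of the spectrum.

\begin{Lemma}\label{head}
$\E\|Z\|_*\ge(1-2\delta)s$ and $\E\|Z\|_F^2\le s/\mu$.
\end{Lemma}
\noindent\textbf{Proof.} Split $R$ into $n\times n$ blocks $R_{ij}$, and define $H\in\R^{s\times s}$ by $H_{ij}:=\frac1n\Tr R_{ij}$. Then $0\preceq H\preceq I$ and $\E[V^TV\mid U]=H/\mu$. In particular,
\[
\E\|Z\|_F^2=\E\Tr(U^TUH)/\mu\le s/\mu.
\]
The law of $U$ is invariant under permutations and sign changes of the columns. Therefore $\E H=\mu I$.

Next we bound the variance of $H_{ij}$. Since $f$ has Lipschitz constant $1/\delta$, symmetric matrices $S,S'$ satisfy $\|f(S)-f(S')\|_F\le\|S-S'\|_F/\delta$. (To see this, take entries with respect to an eigenbasis of $S$ on the left and one of $S'$ on the right.) Since $f$ is even, $R$ is a diagonal block of $f(S)$ for $S=\left(\begin{smallmatrix}0&\bA\\ \bA^T&0\end{smallmatrix}\right)$. For two values $\Gamma,\Gamma'$ we thus obtain, by the definition of $F$,
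\[
|H_{ij}-H'_{ij}|^2\le\frac1n\|R-R'\|_F^2\le\frac2{n\delta^2}\|\bA-\bA'\|_F^2\le\frac2{\delta^3m}\|\Gamma-\Gamma'\|_F^2.
\]
The Gaussian Poincar\'e inequality gives $\mathrm{Var}(H_{ij})\le2/(\delta^3m)$. Moreover, by Wick's formula,
\[
\mathrm{Var}(v_i^Tv_j\mid U)=\frac{\Tr(R_{ii}R_{jj})+\Tr(R_{ij}^2)}{\mu^2n^2}\le\frac2{\mu^2n}.
\]
As $m\le n$, these two bounds give the first of the inequalities
\[
\E\|V^TV-I\|_F^2\le\frac{4s^2}{\mu^2\delta^3m},\qquad\E\|U^TU-I\|_F^2\le\delta^2s+\frac{2s^2}m.
\]
The second holds because $U^TU$ has mean $(\dim F/m)I$ and entries of variance at most $2/m$.

Let $|U|:=(U^TU)^{1/2}$ and $|V|:=(V^TV)^{1/2}$. By polar decomposition and the inequality $|\sqrt z-1|\le|z-1|$,
\begin{align*}
\|Z\|_*\ge\Tr(|U||V|)&=\tfrac12\Big(\|U\|_F^2+\|V\|_F^2-\big\||U|-|V|\big\|_F^2\Big)\\
&\ge\tfrac12\big(\|U\|_F^2+\|V\|_F^2\big)-\|U^TU-I\|_F^2-\|V^TV-I\|_F^2.
\end{align*}
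Here $\E\|U\|_F^2\ge(1-\delta)s$ and $\E\|V\|_F^2=s$. Hence
\[
\frac1s\E\|Z\|_*\ge1-\frac\delta2-\delta^2-\frac{6s}{\mu^2\delta^3m}.
\]
The last term is at most $\delta$, by (\ref{mu}) and $s/m\le1/C$. \qed

\medskip
The matrix $Y$ that moves $Z$ into the null space is controlled as follows.

\begin{Lemma}\label{tail}
$\E\|Y\|_{s,*}\le2\delta s$ and $\E\|Y\|_*\le\dfrac s{\sqrt c}\big(\kappa(1-\sqrt c)+9\sqrt\delta\big)$.
\end{Lemma}
\noindent\textbf{Proof.} By the choice of $f$, we have $R^{1/2}KR^{1/2}\preceq\omega^2R\preceq\omega^2I$. Put $\bar\rho:=s\omega/(m\sqrt c)$. Then
\[
\|Y\|_F^2=\|\A Z\|^2=\frac p{mn}v^TKv\le\frac{p\,\omega^2}{\mu mn^2}\,g^TRg=\frac{m\bar\rho^2}{\mu sn}\,g^TRg.
\]
Hence $\E\|Y\|_F^2\le m\bar\rho^2$, and
\[
\E\|Y\|_{s,*}\le\sqrt s\,\E\|Y\|_F\le s\omega\sqrt{p/(mn)}\le2\delta s.
\]
For fixed $U$, the matrix $Y$ is linear in $g$, and $\|Y\|_F\le L\|g\|$ with $L:=\bar\rho/\sqrt{\mu s}$. We apply Proposition \ref{nuc} conditionally on $U$. Its parameter $\rho=\rho(U)$ satisfies $\E\rho^2\le\bar\rho^2$, so averaging over $U$ gives
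\[
\E\|Y\|_*\le m\bar\rho\Big[\kappa+\sqrt{2\delta}+\Big(\frac2{\delta\mu s}\Big)^{1/4}\Big]\le\frac{s\omega}{\sqrt c}\big(\kappa+3\sqrt\delta\big).
\]
In the last step we used $s\ge2/(\mu\delta^3)$, which follows from (\ref{range}) and (\ref{mu}). It remains to apply (\ref{omega}). \qed

\subsection{The bound on $\hg_s(\A)$}
We can now prove our main result.

\begin{Theorem}\label{main}
For every $\eps\in(0,1)$ there is a number $C$, bounded by a polynomial in $1/\eps$, with the following property. Let $m\le n$, $s\ge C$ and $sn\le p\le mn/C$. Then every linear transformation $\A:\R^{m\times n}\to\R^p$ satisfies
\[
\hg_s(\A)\ >\ \ell:=\frac{(1-\eps)\sqrt{sn}}{\sqrt{sn}+\kappa(m/n)\,(\sqrt p-\sqrt{sn})}\ \ge\ (1-\eps)\sqrt{\frac{sn}p}.
\]
Moreover, with probability at least $1/C$, Construction \ref{con} returns a matrix $X\in\Null(\A)$ with $\|X\|_{s,*}>\ell\|X\|_*$.
\end{Theorem}
\noindent\textbf{Proof.} Let $\Delta:=\|X\|_{s,*}-\ell\|X\|_*$. Since $Z$ is an $s$-rank matrix, the triangle inequality gives
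\[
\Delta\ge(1-\ell)\|Z\|_*-\|Y\|_{s,*}-\ell\|Y\|_*.
\]
By the definition of $\ell$ and (\ref{kappa}),
\[
\ell+\frac\ell{\sqrt c}\,\kappa\,(1-\sqrt c)=1-\eps,\qquad\frac\ell{\sqrt c}\le\frac1\kappa\le\frac65.
\]
Lemmas \ref{head} and \ref{tail} therefore imply
\[
\frac1s\E\Delta\ge(1-\ell)(1-2\delta)-2\delta-\frac\ell{\sqrt c}\big(\kappa(1-\sqrt c)+9\sqrt\delta\big)\ge\eps-4\delta-\frac{54}5\sqrt\delta\ge\frac\eps2.
\]
The matrix $X$ is an orthogonal projection of $Z$, so $\Delta\le\sqrt s\|X\|_F\le\sqrt s\|Z\|_F$. By Lemma \ref{head}, the positive part of $\Delta$ satisfies $\E\Delta_+^2\le s^2/\mu$. The Cauchy--Schwarz inequality now gives
\[
\mathbb P(\Delta>0)\ge\frac{(\E\Delta_+)^2}{\E\Delta_+^2}\ge\frac{\mu\eps^2}4\ge\frac1C.
\]
In particular, $\Delta>0$ for some outcome, and $\hg_s(\A)>\ell$ by Theorem \ref{ktx}. The lower bound on $\ell$ holds because $\kappa\le1$. \qed

\medskip
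The numbers $\hg_s(\A,\beta)$ used in \cite{KTX} for noisy measurements are at least $\hg_s(\A)$. So the same lower bound holds for them, for every $\beta$ and every norm on $\R^p$.

\section{$S$-goodness and the number of measurements}

\subsection{Large rank}
For wide matrices, Theorem \ref{main} and Proposition \ref{gauss} match.

\begin{Theorem}\label{sharp}
Let $s\to\infty$, $s/m\to0$ and $m/n\to\alpha\in[0,1]$. Then
\begin{equation}\label{both}
\Big(1+\frac1{\kappa(\alpha)}\Big)^2-o(1)\le\frac{p_*(m,n,s)}{sn}\le4(1+\sqrt\alpha)^2+o(1).
\end{equation}
If $\alpha=0$, then the following hold.

(i) $p_*(m,n,s)=(4+o(1))sn$.

(ii) If $sn\le p=o(mn)$, then $\hg_s(m,n,p)=(1+o(1))\sqrt{sn/p}$.

(iii) If $p/(sn)\to t\in(4,\infty)$, then the infimum of $c_s(\A)$ over all $\A:\R^{m\times n}\to\R^p$ tends to $2\sqrt t/(\sqrt t-2)$.

\noindent Gaussian transformations asymptotically attain these three values with probability tending to one.
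\end{Theorem}
\noindent\textbf{Proof.} Fix $t>1$ and let $p:=\lfloor tsn\rfloor$. Then $p/(mn)\to0$, so Theorem \ref{main} eventually applies for each fixed $\eps$. Together with Proposition \ref{gauss}, used with deviation parameter $p^{1/4}$, it gives
\[
\frac1{1+\kappa(\alpha)(\sqrt t-1)}-o(1)\le\hg_s(m,n,p)\le\frac{1+\sqrt\alpha}{\sqrt t}+o(1).
\]
The left-hand limit exceeds $1/2$ if $t<(1+1/\kappa(\alpha))^2$. The right-hand limit is below $1/2$ if $t>4(1+\sqrt\alpha)^2$. Since adding measurements preserves $s$-goodness, Theorem \ref{ktx} yields (\ref{both}), and (i) is its case $\alpha=0$. The same two results, applied to a general $p$, give (ii) and the statement on Gaussian transformations. Part (iii) follows from (ii) and Proposition \ref{basic}(ii). \qed

\medskip
We can now compare NNM with rank minimization when each is given its best transformation.

\begin{Corollary}\label{price}
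Under the assumptions of Theorem \ref{sharp},
\[
\liminf\frac{p_*(m,n,s)}{p_0(m,n,s)}\ge\frac{(1+1/\kappa(\alpha))^2}{2(1+\alpha)}\ge\frac98,
\]
and the ratio tends to $2$ if $\alpha=0$. For square matrices, eventually $p_*(n,n,s)\ge4.74\,sn$. The lower bounds remain valid if the nuclear norm in (\ref{NNM}) is replaced by any unitarily invariant norm.
\end{Corollary}
\noindent\textbf{Proof.} Combine (\ref{both}) with (\ref{inj}). By (\ref{kappa}),
\[
(1+1/\kappa(\alpha))^2\ge4+\alpha/2\ge\tfrac94(1+\alpha),\qquad(1+1/\kappa(1))^2=(1+3\pi/8)^2>4.74.
\]
The last statement follows from Proposition \ref{basic}(i). \qed

\subsection{Rank one}
The assumption that $s$ is large cannot be dropped. For $s=1$, transformations built from anticommuting matrices, as in the Hurwitz--Radon construction, reach the injectivity bound.

\begin{Proposition}\label{one}
For $2\le m\le n$, we have $2n\le p_*(m,n,1)\le2n+2^{m+1}+m^2$. In particular, $p_*(m,n,1)=(2+o(1))n$ if $2^m=o(n)$.
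\end{Proposition}
\noindent\textbf{Proof.} The lower bound is contained in (\ref{inj}). Let $N$ be the least multiple of $2^m$ with $N\ge n$. Padding with zero columns preserves singular values, so it is enough to find a $1$-good transformation on $\R^{m\times N}$ with $2N+m^2$ measurements. For $k=1,\dots,m$, let
\[
C_k:=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)^{\otimes(k-1)}\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes I_{N/2^k}.
\]
These matrices are symmetric and orthogonal, and they anticommute. Hence $C(u):=\sum_ku_kC_k$ satisfies $C(u)^2=\|u\|^2I$. Define the linear transformation $\A_0:\R^{m\times N}\to\R^N$ by $\A_0(uv^T):=C(u)v$.

Let $X=\sum_i\sigma_iu_iv_i^T$ be the SVD of a nonzero matrix in $\Null(\A_0)$ with $\sigma_1\ge\|X\|_*/2$. The unit vectors $w_i:=C(u_i)v_i$ satisfy $\sum_i\sigma_iw_i=0$. Therefore
\[
\sigma_1=-\sum_{i>1}\sigma_i\,w_i^Tw_1\le\sum_{i>1}\sigma_i\le\sigma_1.
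\]
So $w_i=-w_1$ whenever $i>1$ and $\sigma_i>0$. Let $T(w)$ be the $m\times N$ matrix with rows $(C_kw)^T$. For every $i$ with $\sigma_i>0$ we have $v_i^T=\pm u_i^TT(w_1)$. Thus $X=S\,T(w_1)$, where $S:=\sum_i\pm\sigma_iu_iu_i^T$ is symmetric.

All such $X$ therefore lie in the image of a polynomial map in $N+m(m+1)/2<N+m^2$ variables. By Lemma \ref{count}, some $\B$ with $N+m^2$ measurements vanishes at none of them. By Theorem \ref{ktx}, the pair $(\A_0,\B)$ is $1$-good. \qed

\subsection{Comparison with earlier bounds}
Recht, Xu and Hassibi \cite{RXH}, Oymak and Hassibi \cite{OH}, and Kabanava, Kueng, Rauhut and Terstiege \cite{KKRT} analyzed random transformations. The upper bound in (\ref{both}) belongs to this line of work. Eldar, Needell and Plan \cite{ENP} showed that $p_0(n,n,s)\le4sn-4s^2$ and proposed this number as a benchmark for NNM, and Xu \cite{Xu} studied its tightness. Corollary \ref{price} shows that for $1\ll s\ll n$ no transformation lets NNM reach it.

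The number $\hg_s(m,n,p)$ is a Gelfand width of the nuclear norm ball. Widths between Schatten classes were estimated up to constant factors by Carl and Defant \cite{CD}, by Ch\'avez-Dom\'inguez and Kutzarova \cite{CK}, and by Hinrichs, Prochno and Vyb\'iral \cite{HPV}. As noted in \cite{CK}, such estimates do not improve on the information-theoretic bound for $p$. The location of the threshold $\hg_s=1/2$ depends on the exact constant in the range where $p$ is proportional to $sn$, and this is what Theorem \ref{main} provides.

Bounds valid for all sensing maps were obtained by Sarvotham and Baraniuk \cite{SB} for the RIP of sparse vectors, and by Sun and Xu \cite{SX} for condition numbers in positive semidefinite matrix sensing. Theorem \ref{edge} is an analogue of the Alon--Boppana bound \cite{Ni}, in the form due to Serre that counts eigenvalues. For isotropic blocks with one column, the interlacing families of Marcus, Spielman and Srivastava \cite{MSS} compare the eigenvalues of some realization with the roots of a Laguerre polynomial. Related extremal questions for random subframes are discussed in \cite{HGMZ}. To our knowledge, the lower bounds in Theorems \ref{main} and \ref{sharp} are new.

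\section{Conclusion}
We sharpened the characterization of $s$-goodness by the $G$-number with a lower bound on $\hg_s(\A)$ that holds for all linear transformations and comes with a computable certificate. For $1\ll s\ll m\ll n$, it determines the best $G$-number, the best stability constant of NNM, and the minimum number $(4+o(1))sn$ of measurements. For every aspect ratio, it separates NNM from rank minimization by a constant factor. Two cases remain open. For square matrices, we only know that $p_*/(sn)$ lies asymptotically between $4.74$ and $16$. We also do not know whether Gaussian transformations remain optimal when $s$ is proportional to $m$, since Lemma \ref{head} needs $s/m$ to be small.

\end{document}
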